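\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\boxtimes$\par\medskip}
\newenvironment{proof-of-claim}{\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{{\sf N}}
\newcommand{\B}{{\sf B}}
\newcommand{\cN}{{\sf \overline{N}}}
\newcommand{\SSS}{{\sf S}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Pat}{\mathrm{Pat}}
\newcommand{\dn}{{\downarrow}}

\title{Blameworthiness with Limited Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

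\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized the laws of blameworthiness that hold in all one-shot games. This paper asks how these laws depend on the number of alternatives open to each agent. For a fixed finite set of agents, it gives a sound and complete system for every assignment of upper bounds to the agents' numbers of actions. Call an agent limited if her bound is finite and at least two, and unrestricted if she has no bound. The logic is finitely axiomatizable unless there are a limited agent and at least two unrestricted ones. In deterministic games, a limited agent and a single unrestricted one already rule out a finite axiomatization. The paper also classifies the logics of all nonempty classes of deterministic game frames. They correspond to finite antichains of bounds, they are all coNP-complete, and the finitely axiomatizable ones are identified. Without determinism, two agents give rise to continuum many logics.
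\end{abstract}

\section{Introduction}

On June 25th, 1998, the Supreme Court of the United States struck down the Line Item Veto Act~\cite{clinton}. The previous summer, President Clinton had used this act to cancel a Medicaid provision in a budget bill that he had just signed. After the ruling, a president could once again only accept or reject a bill as a whole. Congress, which drafts the bill, remained free to choose among countless texts.

Such a limit changes how one can reason about blame. Naumov and Tao~\cite{nt19} call a coalition {\em blamable} for a statement when the statement holds although the coalition could have made sure that it fails. Suppose that a president could have prevented each of three outcomes. He has only two options, so one of them prevents two of these outcomes at once. He is therefore blamable for the disjunction of those two whenever it is true. This inference is not valid for Congress, and it is not derivable in the logical system of~\cite{nt19}, which describes what all games have in common.

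In this paper we ask which laws of blameworthiness hold when some agents have few alternatives, and whether finitely many axioms capture them. The answer turns out to depend on the {\em other} agents. A president who faces a single chamber has a finitely axiomatizable logic if chance may affect the outcome, but not if the outcome is determined by the actions. If he faces two chambers, then neither logic is finitely axiomatizable.

\subsubsection*{Limited Choice}

The closest earlier work is on responsibility for seeing to it that something happens (stit). For each $n$, Xu~\cite{x94} axiomatized the deliberative stit logic of individual agents who have at most $n$ choices. Grossi, Lorini, and Schwarzentruber~\cite{gls13} studied group stit logic under a bound on the choices of all agents. Without a bound, group stit logic with three or more agents is not finitely axiomatizable~\cite{hs08}. The stit language can refer to the action actually taken, and the language of blameworthiness cannot. In our setting the logic with no bounds and the logics with all agents bounded are finitely axiomatizable. Only a mixture of the two kinds of agents causes trouble.

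\subsubsection*{Coalitional Power and Classes of Games}

The semantics of~\cite{nt19} builds on Pauly's logic of coalitional power~\cite{p02}. Li and Ju~\cite{lj24} axiomatized the variants of that logic with and without seriality, independence of agents, and determinism. Wang and Dou~\cite{wd26} studied the lattice of logics between the weakest of these variants and Pauly's. These conditions do not count actions. Moulin~\cite{m83} and Peleg~\cite{p98} characterized the distributions of power that arise from deterministic games, and Boros, Elbassioni, Gurvich, and Makino~\cite{begm10} represented them by games with few actions. There the number of actions grows with the distribution to be represented, while here it is prescribed for some agents.

Our classification follows the model of Scroggs' theorem~\cite{s51}, by which the normal extensions of S5 form a chain of finitely axiomatizable logics. All normal extensions of the product logic S5$^2$ are also finitely axiomatizable~\cite{bh04}. We are not aware of a classification of this kind for blameworthiness.

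\subsubsection*{Contribution}

The set of agents is finite and fixed throughout. We call an agent {\em limited} if her number of actions has a finite upper bound that is at least two, and {\em unrestricted} if it has no bound. Any remaining agents have one action. Theorem~\ref{completeness theorem} gives a strongly complete system for every choice of bounds in the games of~\cite{nt19}, which may be nondeterministic. Theorems~\ref{general dichotomy} and~\ref{deterministic dichotomy} determine when a finite axiomatization exists:

\begin{center}
\begin{tabular}{l|c|c}
 & all games & deterministic games\\ \hline
no limited agent & yes & yes\\
a limited agent, no unrestricted agent & yes & yes\\
a limited agent, exactly one unrestricted agent & yes & no\\
a limited agent, two or more unrestricted agents & no & no
\end{tabular}
\end{center}

For deterministic games we go beyond bounds and consider arbitrary classes of frames, that is, of games without a valuation. Theorem~\ref{classification theorem} shows that the logic of such a class is a finite intersection of logics given by bounds, and that it is coNP-complete. Theorem~\ref{deterministic dichotomy} covers all of these logics. In contrast, with two or more agents, nondeterministic frames have continuum many logics (Theorem~\ref{continuum theorem}).

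\subsubsection*{Paper Outline}

The next three sections present the language, the axioms, and sample derivations. We then reduce games to finite objects, called patterns, and use them to prove soundness and completeness. The three sections after that treat finite axiomatizability, deterministic games, and the number of logics in the nondeterministic case. We close with open questions.

\section{Syntax and Semantics}

Fix a finite nonempty set $\Ag$ of agents and a countably infinite set of propositional variables. Subsets of $\Ag$ are called coalitions. We use the language of~\cite{nt19}:
$$\phi := p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\N\phi\;|\;\B_C\phi.$$
Here $\N\phi$ says that $\phi$ holds in every play, and $\B_C\phi$ says that $C$ is blamable for $\phi$. We abbreviate $\neg\N\neg\phi$ as $\cN\phi$. The empty conjunction is $\top$, and $[r]$ is the set $\{1,\dots,r\}$.

\begin{definition}
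A frame consists of a nonempty set of actions $\Delta_a$ for each agent $a$, a set of outcomes $\Omega$, and a nonempty set of plays $P\subseteq\Delta_\Ag\times\Omega$, where $\Delta_C=\prod_{a\in C}\Delta_a$. It is deterministic if each $\delta\in\Delta_\Ag$ occurs in exactly one play. A game is a frame together with a valuation $\pi$ that maps variables to subsets of $P$.
\end{definition}

The games of~\cite{nt19} are those in which all sets $\Delta_a$ are equal. As in that paper, variables describe plays, and a profile may have several outcomes or none. We view a profile $s\in\Delta_C$ as a function on $C$, and write $s\subseteq t$ if $t$ extends $s$. A play $(\delta,\omega)$ extends $s$ if $s\subseteq\delta$.

\begin{definition}
For a play $x$ of a game, the relation $x\Vdash\phi$ has the usual Boolean clauses, and
\begin{enumerate}
\item $x\Vdash p$ if $x\in\pi(p)$,
\item $x\Vdash\N\phi$ if $y\Vdash\phi$ for every play $y$,
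\item $x\Vdash\B_C\phi$ if $x\Vdash\phi$ and, for some $s\in\Delta_C$, no play extending $s$ satisfies $\phi$.
\end{enumerate}
\end{definition}

Let $\SSS_C\phi$ abbreviate $\N(\neg\phi\to\B_C\neg\phi)$. This formula is true exactly when there is an $s\in\Delta_C$ such that all plays extending $s$ satisfy $\phi$. Indeed, if some play falsifies $\phi$, then this is item~3, and otherwise both conditions hold.

All classes of frames are assumed to be nonempty. The {\em logic} $\Log(\K)$ of a class $\K$ is the set of formulae that are true in all plays of all games based on frames from $\K$.

\begin{definition}
A bound is a function $k:\Ag\to\{1,2,\dots\}\cup\{\infty\}$. Agent $a$ is limited if $2\le k_a<\infty$ and unrestricted if $k_a=\infty$. Class $\G(k)$ consists of the frames such that $|\Delta_a|\le k_a$ whenever $k_a$ is finite. Class $\D(k)$ consists of the deterministic frames in $\G(k)$.
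\end{definition}

Bounds are ordered coordinatewise. In the introductory example, the bound is $(2,\infty)$ with one chamber and $(2,\infty,\infty)$ with two.

\section{Axioms}

The {\em base system} of~\cite{nt19} has the Modus Ponens rule, the Necessitation rule for $\N$, the propositional tautologies, and the following axioms.
\begin{enumerate}
\item Truth: $\N\phi\to\phi$ and $\B_C\phi\to\phi$,
\item Distributivity: $\N(\phi\to\psi)\to(\N\phi\to\N\psi)$,
\item Negative Introspection: $\neg\N\phi\to\N\neg\N\phi$,
\item None to Blame: $\neg\B_\varnothing\phi$,
\item Joint Responsibility: $\cN\B_C\phi\wedge\cN\B_D\psi\to(\phi\vee\psi\to\B_{C\cup D}(\phi\vee\psi))$, where $C\cap D=\varnothing$,
\item Blame for Cause: $\N(\phi\to\psi)\to(\B_C\psi\to(\phi\to\B_C\phi))$,
\item Monotonicity: $\B_C\phi\to\B_D\phi$, where $C\subseteq D$,
\item Fairness: $\B_C\phi\to\N(\phi\to\B_C\phi)$.
\end{enumerate}
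We rely on its strong completeness~\cite[Theorem 1]{nt19}: {\em if $\phi$ cannot be derived by Modus Ponens from a set $X$ and the theorems of the base system, then some play of some game satisfies all of $X$ and falsifies $\phi$.}

Let $L(\Gamma)$ be the set of theorems obtained after adding all substitution instances of the formulae in $\Gamma$ as axioms. Set $\Gamma$ {\em axiomatizes} a logic if this logic is equal to $L(\Gamma)$. A logic is {\em finitely axiomatizable} if some finite set axiomatizes it.

We now add a family of axioms for a given bound $k$. Let $U$ be the set of unrestricted agents and $T=\Ag\setminus U$. For $D\subseteq T$, let $\Sigma_D=\prod_{a\in D}[k_a]$. Given coalitions $C_1,\dots,C_r$,
\begin{itemize}
\item a {\em plan} is a tuple $\sigma=(\sigma_1,\dots,\sigma_r)$ with $\sigma_j\in\Sigma_{C_j\cap T}$,
\item a {\em query} is a triple $(C,s,J)$ such that $C\subseteq\Ag$, $s\in\Sigma_{C\cap T}$, $J\subseteq[r]$, and the sets $C_j\cap U$ for $j\in J$ are pairwise disjoint subsets of $C$.
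\end{itemize}
There are finitely many plans and queries. The new axiom, of {\em length} $r$, is
\begin{enumerate}
\setcounter{enumi}{8}
\item Limited Alternatives:
$$\bigwedge_{j=1}^r\SSS_{C_j}p_j\;\to\;\bigvee_{\sigma}\;\bigwedge_{(C,s,J)}\SSS_C\Bigg(\bigvee_{\substack{t\in\Sigma_T\\ s\subseteq t}}\;\bigwedge_{\substack{j\in J\\ \sigma_j\subseteq t}}p_j\Bigg).$$
\end{enumerate}
By $\Lambda_k$ we denote the set of these axioms for all lengths and all coalitions $C_1,\dots,C_r$.

Informally, a plan records which of their few actions the agents in $T$ use in each of the $r$ strategies. A query describes a way to combine the strategies. The unrestricted members of $C$ play their parts in the strategies listed in $J$, and the other members of $C$ play $s$. Whichever profile $t$ the agents in $T$ end up with, every strategy in $J$ that agrees with $t$ is carried out in full.

\section{Examples of Derivations}

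The first formula below is the law about the president, with $\phi_1,\phi_2,\phi_3$ being the negations of the three outcomes. The second shows that a limit on one agent can tell us what is unavoidable.

\begin{lemma}
If $k_a=2$, then $L(\Lambda_k)$ contains
$$\SSS_{\{a\}}\phi_1\wedge\SSS_{\{a\}}\phi_2\wedge\SSS_{\{a\}}\phi_3\to\bigvee_{i<j}\SSS_{\{a\}}(\phi_i\wedge\phi_j),$$
$$\SSS_{\{a\}}\phi_1\wedge\SSS_{\{a\}}\phi_2\to\SSS_{\{a\}}(\phi_1\wedge\phi_2)\vee\SSS_\varnothing(\phi_1\vee\phi_2).$$
\end{lemma}
\begin{proof}
Use the Limited Alternatives axiom with all coalitions equal to $\{a\}$. If a plan has $\sigma_i=\sigma_j$, then the conjunct for the query $(\{a\},\sigma_i,\{i,j\})$ is equivalent to $\SSS_{\{a\}}(\phi_i\wedge\phi_j)$. Every plan of length three has such a pair $i<j$. If a plan has $\sigma_1\ne\sigma_2$, then the conjunct for $(\varnothing,\varnothing,\{1,2\})$ is equivalent to $\SSS_\varnothing(\phi_1\vee\phi_2)$. These equivalences are provable because the base system admits replacement of equivalent formulae~\cite[Lemma 3]{nt19}.
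\end{proof}

\section{Patterns}

A formula distinguishes only finitely many kinds of plays. A pattern records which sets of these kinds each coalition can enforce. It is a version of an effectivity function~\cite{m83,p02}.

\begin{definition}\label{pattern definition}
A pattern $E$ consists of a finite nonempty set $W$ of points and a family $E_C$ of subsets of $W$ for each coalition $C$, such that
\begin{enumerate}
\item $E_\varnothing=\{W\}$,
\item if $X\in E_C$, $X\subseteq Y\subseteq W$, and $C\subseteq D$, then $Y\in E_D$,
\item if $X\in E_C$, $Y\in E_D$, and $C\cap D=\varnothing$, then $X\cap Y\in E_{C\cup D}$.
\end{enumerate}
A demand is a pair $(C,X)$ with $C\subseteq\Ag$ and $X\subseteq W$. Pattern $E$ meets it if $X\in E_C$.
\end{definition}

An assignment of subsets of $W$ to the variables extends to all formulae as follows. Boolean connectives are set operations. Set $\|\N\phi\|$ is $W$ if $\|\phi\|=W$, and is empty otherwise. Set $\|\B_C\phi\|$ is $\|\phi\|$ if $W\setminus\|\phi\|\in E_C$, and is empty otherwise. It follows that $\|\SSS_C\phi\|$ is $W$ if $\|\phi\|\in E_C$, and is empty otherwise. A pattern {\em validates} $\phi$ if $\|\phi\|=W$ under every assignment, and {\em refutes} $\phi$ if it does not.

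A {\em labeling} of a frame is a surjection $f$ from $P$ onto a finite set $W$. For $s\in\Delta_C$, let $f[s]$ be the set of labels of the plays that extend $s$. The families
$$E_C=\{X\subseteq W\;|\;f[s]\subseteq X\mbox{ for some }s\in\Delta_C\}$$
form a pattern, and we say that the frame {\em realizes} this pattern through $f$. Let $\Pat(\K)$ be the class of patterns realized by frames in $\K$. Adding copies of existing actions to a frame preserves the patterns that it realizes, since the new plays can inherit the labels of the old ones.

For a surjection $h:W\to W'$, the {\em quotient} $hE$ is the pattern on $W'$ that meets $(C,X)$ when $E$ meets $(C,h^{-1}(X))$. A frame that realizes $E$ through $f$ realizes $hE$ through $h\circ f$. Hence, $\Pat(\K)$ is closed under quotients.

\begin{lemma}\label{transfer lemma}
Let a frame realize $E$ through $f$. If $\pi(p)=f^{-1}(\|p\|)$ for each variable $p$ of $\phi$, then $f^{-1}(\|\phi\|)$ is the set of plays that satisfy $\phi$. Likewise, if the value of each variable of $\phi$ in $E$ is the preimage under $h$ of its value in $hE$, then the same is true of $\phi$.
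\end{lemma}
\begin{proof}
We use induction on $\phi$. Preimages commute with Boolean operations. The case of $\N$ holds because $f$ and $h$ are surjective. The case of $\B_C$ holds by the definitions of realization and of quotient.
\end{proof}

The next lemma uses characteristic formulae in the style of Jankov~\cite{j63}. Given a pattern $E$, take a variable $p_w$ for each $w\in W$ and let $p_X=\bigvee_{w\in X}p_w$. Let $\chi_E$ be the conjunction of $\N(\mbox{exactly one }p_w\mbox{ holds})$, of $\cN p_w$ for all $w$, of $\SSS_Cp_X$ for all $X\in E_C$, and of $\neg\SSS_Cp_X$ for all $X\notin E_C$.

\begin{lemma}\label{characteristic lemma}
For any class $\K$, formula $\phi$, and pattern $E$,
\begin{enumerate}
\item $\phi\in\Log(\K)$ iff every pattern in $\Pat(\K)$ validates $\phi$,
\item $E$ refutes $\neg\chi_E$, and $\neg\chi_E\in\Log(\K)$ iff $E\notin\Pat(\K)$,
\item $E$ validates all of $\Log(\K)$ iff $E\in\Pat(\K)$.
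\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{transfer lemma}, a refutation of $\phi$ in a pattern lifts to any frame that realizes the pattern. Conversely, given a game that falsifies $\phi$, label each play by the truth values of the variables of $\phi$. The resulting pattern refutes $\phi$ by the same lemma. This proves item~1. Formula $\chi_E$ holds in $E$ when $\|p_w\|=\{w\}$. It holds in a game exactly when the variables $p_w$ describe a labeling through which the frame realizes $E$. This proves item~2. Item~3 follows from the other two.
\end{proof}

\begin{lemma}\label{pattern completeness}
$\phi\in L(\Gamma)$ iff every pattern that validates all of $\Gamma$ validates $\phi$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Validity in a pattern is preserved by substitution and by both rules. The S5 axioms for $\N$ are valid by the definition of $\|\N\phi\|$. Truth for $\B$ and Fairness are valid because $\|\B_C\phi\|$ is either $\|\phi\|$ or empty. None to Blame follows from item~1 of Definition~\ref{pattern definition}, Blame for Cause and Monotonicity from item~2, and Joint Responsibility from item~3.

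$(\Leftarrow)$ Let $\phi\notin L(\Gamma)$. By the strong completeness of the base system, some play of a game satisfies $L(\Gamma)$ and falsifies $\phi$. Since $L(\Gamma)$ is closed under Necessitation, all plays satisfy it. Label the plays by the truth values of the variables of $\phi$. The resulting pattern $E$ refutes $\phi$. The preimage of any set of its points is the truth set of a Boolean formula. Hence, by Lemma~\ref{transfer lemma}, an assignment refuting some $\gamma\in\Gamma$ in $E$ would give a substitution instance of $\gamma$ that is false in some play. Thus, $E$ validates $\Gamma$.
\end{proof}

\section{Soundness}

Fix a bound $k$. A {\em list} in a pattern $E$ is a finite sequence $(C_1,X_1),\dots,(C_r,X_r)$ of demands that $E$ meets. For a plan $\sigma$ and a query $(C,s,J)$, let
$$Y_\sigma(s,J)=\bigcup_{\substack{t\in\Sigma_T\\ s\subseteq t}}\;\bigcap_{\substack{j\in J\\ \sigma_j\subseteq t}}X_j,$$
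where the empty intersection is $W$. Plan $\sigma$ {\em solves} the list if $Y_\sigma(s,J)\in E_C$ for every query $(C,s,J)$. Thus, a pattern validates all Limited Alternatives axioms of length $r$ if and only if all of its lists of length $r$ are solvable.

\begin{lemma}\label{soundness lemma}
If $E\in\Pat(\G(k))$, then every list in $E$ is solvable.
\end{lemma}
\begin{proof}
Let a frame in $\G(k)$ realize $E$ through $f$. After copying actions, we can assume that $\Delta_a=[k_a]$ for each $a\in T$. For each entry of the list, choose $\rho_j\in\Delta_{C_j}$ such that $f[\rho_j]\subseteq X_j$. Let $\sigma_j$ be the restriction of $\rho_j$ to $T$.

Consider a query $(C,s,J)$. The sets $C_j\cap U$ for $j\in J$ are disjoint subsets of $C$. Hence, some $\rho\in\Delta_C$ extends $s$ and agrees with $\rho_j$ on $C_j\cap U$ for each $j\in J$. Take a play that extends $\rho$, and let $t$ be the profile of $T$ in this play. Then $s\subseteq t$, and the play extends $\rho_j$ for each $j\in J$ such that $\sigma_j\subseteq t$. Therefore, $f[\rho]\subseteq Y_\sigma(s,J)$, and so $Y_\sigma(s,J)\in E_C$.
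\end{proof}

\section{Completeness}

The frame below adapts the canonical game of~\cite{nt19}, in which an action names a statement to be vetoed. Here only the unrestricted agents name anything. The other agents have to make do with the actions that a plan assigns to them.

\begin{lemma}\label{canonical lemma}
If every list in $E$ is solvable, then $E\in\Pat(\G(k))$.
\end{lemma}
\begin{proof}
Let $(C_1,X_1),\dots,(C_r,X_r)$ list all demands met by $E$, and let $\sigma$ solve this list. Define $\Delta_a=[k_a]$ for $a\in T$ and $\Delta_a=\{0,\dots,r\}$ for $a\in U$. Say that $\delta\in\Delta_\Ag$ {\em follows} $j$ if $\sigma_j\subseteq\delta$ and $\delta(a)=j$ for each $a\in C_j\cap U$. Let $\Omega=W$, and let $(\delta,w)$ be a play if $w\in X_j$ for each $j$ that $\delta$ follows. Define $f(\delta,w)=w$.

Coalition $C_j$ can guarantee that $j$ is followed. Thus, for each $X\in E_C$ there is $\rho\in\Delta_C$ with $f[\rho]\subseteq X$.

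Conversely, consider any $C$ and $\rho\in\Delta_C$. Let $s$ be the restriction of $\rho$ to $T$, and let
$$J=\{j\in[r]\;|\;C_j\cap U\subseteq C\mbox{ and }\rho(a)=j\mbox{ for each }a\in C_j\cap U\}.$$
An agent names only one index, so $(C,s,J)$ is a query. Given $t\in\Sigma_T$ with $s\subseteq t$, extend $\rho$ by $t$ on $T$ and by $0$ on $U\setminus C$. The resulting profile follows exactly those $j\in J$ for which $\sigma_j\subseteq t$. Hence, $f[\rho]\supseteq Y_\sigma(s,J)$, and so $f[\rho]\in E_C$.

For $C=\varnothing$ this shows that plays exist and that $f$ is onto $W$. Therefore, the frame realizes $E$ through $f$.
\end{proof}

\begin{theorem}\label{completeness theorem}
For every bound $k$, set $\Lambda_k$ axiomatizes $\Log(\G(k))$. Moreover, if $\phi$ cannot be derived from $X\cup L(\Lambda_k)$ by Modus Ponens, then some play of a game based on a frame in $\G(k)$ satisfies all of $X$ and falsifies $\phi$.
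\end{theorem}
\begin{proof}
By Lemmas~\ref{soundness lemma} and~\ref{canonical lemma}, the patterns that validate $\Lambda_k$ are exactly those in $\Pat(\G(k))$. Thus, $L(\Lambda_k)=\Log(\G(k))$ by Lemmas~\ref{characteristic lemma} and~\ref{pattern completeness}.

Under the assumption of the second statement, it follows that each finite subset of $X\cup\{\neg\phi\}$ is satisfiable in $\G(k)$. View a game as a first-order structure with a sort for plays, a sort for the actions of each agent, functions from plays to actions, and a predicate for each variable. Any such structure is a game whose outcomes are the plays themselves. Since $\Ag$ is finite, both the bound and the satisfaction of a formula are first-order conditions. The statement now follows from first-order compactness.
\end{proof}

\section{Finite Axiomatizability}

If a finite set axiomatizes $L(\Lambda_k)$, then so does a finite subset of $\Lambda_k$, because derivations are finite. By Lemma~\ref{pattern completeness}, logic $\Log(\G(k))$ is therefore finitely axiomatizable if and only if some number $r$ is {\em sufficient} in the following sense: in every pattern whose lists of length at most $r$ are solvable, all lists are solvable.

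A list {\em dominates} a second list if for each entry $(C,X)$ of the second, the first has an entry $(C',X')$ with $C'\subseteq C$ and $X'\subseteq X$.

\begin{lemma}\label{domination lemma}
A list dominated by a solvable list is solvable.
\end{lemma}
\begin{proof}
Let $\sigma'$ solve the dominating list. For each index $j$ of the dominated list, choose an index $j'$ that witnesses domination, and let $\sigma_j$ be any extension of $\sigma'_{j'}$ to $C_j\cap T$. If $(C,s,J)$ is a query for the dominated list and $J'=\{j'\;|\;j\in J\}$, then $(C,s,J')$ is a query for the dominating one. Since $\sigma_j\subseteq t$ implies $\sigma'_{j'}\subseteq t$, we have $Y_\sigma(s,J)\supseteq Y_{\sigma'}(s,J')\in E_C$.
\end{proof}

\begin{lemma}\label{no limited lemma}
If no agent is limited, then $1$ is sufficient.
\end{lemma}
\begin{proof}
Set $\Sigma_T$ is a singleton, so every list has one plan, and $Y_\sigma(s,J)=\bigcap_{j\in J}X_j$. For a list with the single entry $(C,X)$, the query $(C\cap U,\varnothing,\{1\})$ gives $X\in E_{C\cap U}$. Hence, in any list, $X_j\in E_{C_j\cap U}$ for each $j$. By Definition~\ref{pattern definition}, it follows that $\bigcap_{j\in J}X_j\in E_C$ for every query $(C,s,J)$.
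\end{proof}

\begin{lemma}\label{one unrestricted lemma}
If $|U|\le1$, then $R+n^R$ is sufficient, where $n=|\Sigma_T|$ and $R=2^{|T|}n$.
\end{lemma}
\begin{proof}
Suppose that all lists in $E$ of length at most $R+n^R$ are solvable. For $C\subseteq T$, family $E_C$ has at most $n$ minimal members. Otherwise, list $n+1$ of them. A plan solving this list has $\sigma_i=\sigma_j$ for some $i\ne j$. The query $(C,\sigma_i,\{i,j\})$ then gives $X_i\cap X_j\in E_C$, contrary to minimality.

Let $I$ list the demands $(C,X)$ such that $C\subseteq T$ and $X$ is minimal in $E_C$. This list has at most $R$ entries and at most $n^R$ plans. Let $O$ list all demands met by $E$ whose coalition contains an unrestricted agent. The concatenation of $I$ and $O$ dominates every list, so it is enough to solve it.

Call a plan for $I$ {\em good} if it solves $I$ and, for each entry $d$ of $O$, extends to a plan that solves $I$ followed by $d$. Suppose that no plan is good. For each plan that solves $I$, append to $I$ one entry $d$ for which this plan has no such extension. The result has length at most $R+n^R$. It is unsolvable, since a solution restricts to a solution of every sublist. This is a contradiction.

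Take a good plan and extend it to each entry of $O$ separately. Because $|U|\le1$, a query involves at most one entry of $O$. Hence, the combined plan solves the concatenation.
\end{proof}

With two unrestricted agents, the entries of $O$ can no longer be handled separately. We use this to encode a coloring problem that has no solution, but acquires one when any vertex is removed.

\begin{lemma}\label{cycle lemma}
If some agent is limited and at least two are unrestricted, then no number is sufficient.
\end{lemma}
\begin{proof}
Let $k_a=q$, where $2\le q<\infty$, and let $b,c$ be distinct unrestricted agents. Fix an even number $n\ge2$. We construct a pattern in which all lists shorter than $n$ are solvable but some list is not.

Let $V$ be the set of all subsets of $[n]$ that contain no two consecutive numbers, and let $X_j=\{e\in V\;|\;j\in e\}$. Sets $X_j$ and $X_{j'}$ are disjoint exactly when $j$ and $j'$ are consecutive. Let $Z=\{z_3,\dots,z_q\}$ consist of $q-2$ new points, and let $W=V\cup Z$. We call the following demands {\em generators}:
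\begin{enumerate}
\item[(i)] $(\varnothing,W)$,
\item[(ii)] $(\{a\},\{z\})$ for $z\in Z$,
\item[(iii)] $(\{a,b\},X_j)$ for odd $j\in[n]$, and $(\{a,c\},X_j)$ for even $j\in[n]$,
\item[(iv)] $(\{b,c\},Z\cup\{e\})$ for $e\in V\setminus(X_1\cup X_n)$,
\item[(v)] $(\{a,b,c\},\{e\})$ for $e\in V$.
\end{enumerate}
Let $X\in E_C$ if $C'\subseteq C$ and $X'\subseteq X$ for some generator $(C',X')$. Apart from pairs involving (i), two generators have disjoint coalitions only if they are of types (ii) and (iv). In that case their sets intersect in the set of type (ii). Thus, $E$ is a pattern. No $E_C$ contains the empty set, and $E_C$ contains all nonempty sets if $a,b,c\in C$.

A plan for a list of generators assigns a {\em color} from $[q]$, namely an action of $a$, to each generator of type (ii), (iii), or (v). Given a query $(C,s,J)$ and $h\in[q]$, let $Y_h$ be the intersection of the sets of those generators in $J$ that are uncolored or have color $h$. Then $Y_\sigma(s,J)$ is $Y_{s(a)}$ if $a\in C$, and is $Y_1\cup\dots\cup Y_q$ otherwise.

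\begin{claim}\label{unsolvable claim}
The list of all generators is unsolvable.
\end{claim}
\begin{proof-of-claim}
Suppose that a plan solves it. If two generators have the same color and share no unrestricted agent, then their sets intersect, as a query with $C=\Ag$ shows. Hence, the generators of type (ii) have $q-2$ distinct colors, none of which is used for type (iii). Also, $X_j$ and $X_{j+1}$ have different colors. So $X_1,\dots,X_n$ alternate between the two remaining colors, and $X_1$ and $X_n$ have different colors because $n$ is even. Consider the query with $C=\{b,c\}$ in which $J$ consists of $X_1$, $X_n$, and all generators of type (ii). It gives $Z\cup X_1\cup X_n\in E_{\{b,c\}}$. But this set contains no set of type (iv), and it is not $W$ because it omits the point $\varnothing\in V$.
\end{proof-of-claim}

\begin{claim}\label{solvable claim}
For each $i\in[n]$, the list of all generators except $X_i$ is solvable.
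\end{claim}
\begin{proof-of-claim}
Give color $h$ to $\{z_h\}$ and color $1$ to the generators of type (v). For $j<i$, give $X_j$ color $1$ if $j$ is odd and color $2$ if $j$ is even. For $j>i$, do the opposite. Consecutive sets get different colors. If both $X_1$ and $X_n$ are present, then both get color $1$.

Consider a query $(C,s,J)$. For $h\ge3$ we have $z_h\in Y_h$. Thus, $Y_h\in E_C$ for these $h$ if $a\in C$, and $Z\subseteq Y_1\cup\dots\cup Y_q$. It remains to show that $Y_1,Y_2\in E_C$ if $a\in C$, and that $Z\cup Y_1\cup Y_2\in E_C$ if $a\notin C$. Generators of types (i) and (ii) do not affect $Y_1$ and $Y_2$. The other generators in $J$ share no unrestricted agent, which leaves four cases.

\noindent{\bf Case I:} there are none. Then $Y_1=Y_2=W$.

\noindent{\bf Case II:} there is one, of type (iv). Then $b,c\in C$, and both $Y_1$ and $Y_2$ are equal to its set, which belongs to $E_C$.

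\noindent{\bf Case III:} there is one, of type (iii) or (v). Then one of $Y_1,Y_2$ is $W$. The other is the set of this generator, which belongs to $E_C$ if $a\in C$.

\noindent{\bf Case IV:} there are two, $X_j$ with odd $j$ and $X_{j'}$ with even $j'$. Then $b,c\in C$. If they have the same color, then $j$ and $j'$ are not consecutive. So one of $Y_1,Y_2$ is the nonempty set $X_j\cap X_{j'}$, and the other is $W$. If they have different colors, then $Y_1,Y_2$ are the nonempty sets $X_j,X_{j'}$ in some order, and $\{j,j'\}\ne\{1,n\}$. Hence, one of the points $\{j\},\{j'\}\in V$ lies outside $X_1\cup X_n$. Therefore, $Z\cup Y_1\cup Y_2$ contains a set of type (iv).
\end{proof-of-claim}

A list shorter than $n$ is dominated by fewer than $n$ generators, and so by one of the lists in Claim~\ref{solvable claim}. It is solvable by Lemma~\ref{domination lemma}. Together with Claim~\ref{unsolvable claim}, this shows that $n-1$ is not sufficient. Since $n$ can be arbitrarily large, the lemma follows.
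\end{proof}

Lemmas~\ref{no limited lemma}, \ref{one unrestricted lemma}, and~\ref{cycle lemma} together prove the following theorem.

\begin{theorem}\label{general dichotomy}
$\Log(\G(k))$ is finitely axiomatizable if and only if no agent is limited or at most one agent is unrestricted.
\end{theorem}

This result does not depend on profiles without outcomes. A frame gives every profile an outcome exactly when its patterns satisfy $\varnothing\notin E_\Ag$, that is, validate $\neg\B_\Ag\top$. Adding this axiom to $\Lambda_k$ therefore axiomatizes the frames of this kind in $\G(k)$. The patterns of Lemma~\ref{cycle lemma} validate it, so the same dichotomy holds for these frames.

\section{Deterministic Games}

Determinism brings new laws. Suppose that there are two agents, a president $a$ with two actions and a chamber $b$. Each action of $b$ is then compatible with at most two plays, so
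$$\N(p_1\vee\dots\vee p_n)\wedge p_0\to\bigvee_{i=1}^n\SSS_{\{b\}}(p_0\vee p_i)$$
is valid for every $n\ge1$. The idea behind these formulae will give the negative half of Theorem~\ref{deterministic dichotomy}. First, we classify the logics of all classes of deterministic frames.

In a deterministic frame we identify plays with complete profiles. A {\em table} is a function $g$ from $\Delta_\Ag$ to a finite set $W$, not necessarily onto. It {\em meets} a demand $(C,X)$ if $g[s]\subseteq X$ for some $s\in\Delta_C$. A table that meets exactly the demands met by a pattern $E$ is onto, because it meets no demand $(\varnothing,W\setminus\{w\})$. Its frame therefore realizes $E$.

The next lemma is a quantitative form of the representation theorem for effectivity functions~\cite{m83,p98,p02,begm10}. It uses the familiar device of adding the agents' numbers modulo a constant. We include a proof because we need the bound on the number of actions.

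\begin{lemma}\label{modulo lemma}
Let $E$ be a pattern in which $E_\Ag$ is the family of all nonempty subsets of $W$. For any $r$ demands, there is a table with $(r+1)^2$ actions per agent that meets exactly those of them that $E$ meets.
\end{lemma}
\begin{proof}
Let the demands be $(C_1,X_1),\dots,(C_r,X_r)$. Each agent names an index from $\{0,\dots,r\}$ and picks a residue modulo $r+1$. Given a profile, call $j\in[r]$ {\em active} if $X_j\in E_{C_j}$ and all members of $C_j$ name $j$. Let $X^*$ be the intersection of the sets $X_j$ over the active indices, and let $D$ be the union of their coalitions. These coalitions are pairwise disjoint, so $X^*\in E_D$. In particular, $X^*\ne\varnothing$. Let $i\in\{0,\dots,r\}$ be the sum of the residues. The table returns a point of $X^*$, chosen outside $X_i$ if $i\ne0$ and $X^*\nsubseteq X_i$.

If $X_j\in E_{C_j}$, then $C_j$ enforces $X_j$ by naming $j$. Suppose that $X_i\notin E_{C_i}$. If $C_i=\Ag$, then $X_i$ is empty and the demand is not met. Otherwise, against any profile of $C_i$, the other agents can name $0$ and make the sum equal to $i$. Then $D\subseteq C_i$, so $X^*\in E_{C_i}$ and $X^*\nsubseteq X_i$. The table returns a point outside $X_i$.
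\end{proof}

\begin{lemma}\label{shrinking lemma}
Let $g$ be a table into $W$, let $U\subseteq\Ag$, and suppose that $T=\Ag\setminus U$ has a finite number $n$ of profiles. For any $r$ demands, there is a table into $W$ that meets the same ones among them as $g$, has the same actions as $g$ for the agents in $T$, and has at most $(rn+1)^2$ actions for each agent in $U$.
\end{lemma}
\begin{proof}
We can assume that $U\ne\varnothing$. Regard $g$ as a table $\hat g$ for the agents in $U$ alone, whose values are functions from $\Delta_T$ to $W$. Let $\hat W$ be the range of $\hat g$, which is finite. Table $g$ meets $(C,X)$ if and only if, for some $s\in\Delta_{C\cap T}$, table $\hat g$ meets the demand
$$\big(C\cap U,\;\{\tau\in\hat W\;|\;\tau(t)\in X\mbox{ for all }t\in\Delta_T\mbox{ with }s\subseteq t\}\big).$$
The same equivalence holds between any table of $U$ into $\hat W$ and the table of $\Ag$ into $W$ that it represents. The $r$ demands give rise to at most $rn$ demands of the displayed form. Apply Lemma~\ref{modulo lemma}, with $U$ as the set of agents, to these demands and to the pattern of $\hat g$.
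\end{proof}

A bound is {\em finite} if all of its values are. For a class $\K$ of deterministic frames, let $\dn\K$ be the set of finite bounds $v$ such that some frame in $\K$ has $|\Delta_a|\ge v_a$ for every $a$. For a bound $k$, let $\dn k$ be the set of finite bounds $v\le k$. Note that $\dn\D(k)=\dn k$.

\begin{lemma}\label{downset lemma}
For classes $\K$ and $\K'$ of deterministic frames, $\Pat(\K')\subseteq\Pat(\K)$ iff $\dn\K'\subseteq\dn\K$.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ Let a frame in $\K'$ realize $E$. Apply Lemma~\ref{shrinking lemma} to all demands, with $U$ being the set of agents that have infinitely many actions. We obtain a finite deterministic frame that realizes $E$ and whose numbers of actions form a bound $v\in\dn\K'\subseteq\dn\K$. By copying actions, some frame in $\K$ realizes $E$.

$(\Rightarrow)$ Let $v\in\dn\K'$, and let $E$ be the pattern of the identity table on $\prod_a[v_a]$. By copying actions, $E\in\Pat(\K')$. Thus, a frame in $\K$ realizes $E$. Family $E_{\{a\}}$ contains $v_a$ pairwise disjoint sets. In a deterministic frame each action occurs in a play, so these sets require $v_a$ distinct actions of $a$. Hence, $v\in\dn\K$.
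\end{proof}

\begin{lemma}\label{corner lemma}
For every class $\K$ of deterministic frames, there is a unique finite nonempty set of pairwise incomparable bounds $k^1,\dots,k^l$ such that $\dn\K=\dn k^1\cup\dots\cup\dn k^l$.
\end{lemma}
\begin{proof}
Set $\dn\K$ is nonempty and closed downward. By Dickson's lemma, its complement among the finite bounds has finitely many minimal elements $u$. So $v\in\dn\K$ iff for each such $u$ there is an agent $a$ with $v_a\le u_a-1$. Distributing the conjunction over the disjunctions represents $\dn\K$ as a finite union of sets $\dn k$. Keep only the maximal bounds.

For uniqueness, suppose that $\dn k\subseteq\dn k^1\cup\dots\cup\dn k^l$. Replace the infinite values of $k$ by a number that exceeds all finite values of $k^1,\dots,k^l$. The result lies below some $k^i$, which implies $k\le k^i$. Hence, $k^1,\dots,k^l$ are exactly the maximal bounds $k$ such that $\dn k\subseteq\dn\K$.
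\end{proof}

We call the bounds $k^1,\dots,k^l$ the {\em corners} of $\K$. By Lemma~\ref{downset lemma},
\begin{equation}\label{corner equation}
\Pat(\K)=\Pat(\D(k^1))\cup\dots\cup\Pat(\D(k^l)).
\end{equation}

\begin{theorem}\label{classification theorem}
The logic of a class of deterministic frames with corners $k^1,\dots,k^l$ is
$$\Log(\D(k^1))\cap\dots\cap\Log(\D(k^l)).$$
This gives a bijection between the logics of classes of deterministic frames and the finite nonempty antichains of bounds. Each of these logics is coNP-complete.
\end{theorem}
\begin{proof}
The first statement follows from equation~(\ref{corner equation}) and Lemma~\ref{characteristic lemma}. By Lemmas~\ref{characteristic lemma} and~\ref{downset lemma}, two classes have the same logic iff they have the same set $\dn\K$, that is, the same corners. Any finite nonempty antichain is the set of corners of the union of its classes $\D(k)$.

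Each logic is coNP-hard because its formulae without modalities are the tautologies. For membership, it suffices to consider $\Log(\D(k))$ for a fixed $k$. Suppose that a game on a frame in $\D(k)$ falsifies $\phi$. Let $g(\delta)$ be the set of subformulae of $\phi$ that are true at $\delta$, let $W$ be the range of $g$, and let $X_\psi=\{w\in W\;|\;\psi\in w\}$. Consider the demands $(\varnothing,X_\phi)$, $(\varnothing,X_\psi)$ for each subformula $\N\psi$, and $(C,W\setminus X_\psi)$ for each subformula $\B_C\psi$. Apply Lemma~\ref{shrinking lemma} to them, with $U$ being the set of unrestricted agents. The resulting table $g'$ has a frame in $\D(k)$ of size polynomial in $|\phi|$.

Make $p$ true at $\delta$ if $p\in g'(\delta)$. For $w\in W$, we have $\N\psi\in w$ iff $g$ meets $(\varnothing,X_\psi)$. Also, $\B_C\psi\in w$ iff $\psi\in w$ and $g$ meets $(C,W\setminus X_\psi)$. Since $g'$ agrees with $g$ on these demands, induction shows that a subformula is true at $\delta$ in the new game iff it belongs to $g'(\delta)$. Table $g'$ does not meet $(\varnothing,X_\phi)$, so the new game falsifies $\phi$. Such a game can be guessed and checked in polynomial time.
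\end{proof}

We turn to finite axiomatizability, using a criterion that is standard for locally finite varieties of algebras. Call a class of patterns {\em $m$-local} if every pattern outside the class has a quotient with at most $m$ points that is also outside the class.

\begin{lemma}\label{locality lemma}
If $\Pat(\K)$ is $m$-local, then $\Log(\K)$ is finitely axiomatizable. If $\Log(\K)$ is axiomatized by formulae with at most $d$ variables each, then $\Pat(\K)$ is $2^d$-local.
\end{lemma}
\begin{proof}
Up to renaming points, there are finitely many patterns $E\notin\Pat(\K)$ with at most $m$ points. Let $\Gamma$ consist of the formulae $\neg\chi_E$ for these patterns. Every pattern in $\Pat(\K)$ validates $\Gamma$. By locality and Lemmas~\ref{transfer lemma} and~\ref{characteristic lemma}, every other pattern refutes a member of $\Gamma$. Hence, $L(\Gamma)=\Log(\K)$ by Lemmas~\ref{characteristic lemma} and~\ref{pattern completeness}.

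For the second statement, let $E\notin\Pat(\K)$. By the same two lemmas, some assignment in $E$ refutes an axiom. Identify the points that agree on the variables of this axiom. The quotient has at most $2^d$ points and refutes the axiom, so it is not in $\Pat(\K)$.
\end{proof}

\begin{lemma}\label{local corners lemma}
If no corner of $\K$ has both a limited and an unrestricted agent, then $\Pat(\K)$ is $m$-local for some $m$.
\end{lemma}
\begin{proof}
First, consider one corner $k$. If $k$ is finite, then each pattern in $\Pat(\D(k))$ has at most $n=\prod_ak_a$ points. Any larger pattern has a quotient with exactly $n+1$ points. So $\Pat(\D(k))$ is $(n+1)$-local.

Otherwise, the set $U$ of unrestricted agents is nonempty, and all other agents have one action. Then $E\in\Pat(\D(k))$ iff $E_\Ag$ is the family of all nonempty sets and $E_C=E_{C\cap U}$ for each $C$. These conditions are clearly necessary. If they hold, apply Lemma~\ref{modulo lemma} to the agents in $U$ and to all of their demands, and then give the other agents one action each. A violation of either condition concerns a single set $X$. It persists in the quotient that distinguishes only between $X$ and its complement. So $\Pat(\D(k))$ is $2$-local.

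Now let $E\notin\Pat(\K)$, and suppose that $\Pat(\D(k^i))$ is $m_i$-local for each corner $k^i$. By equation~(\ref{corner equation}), for each $i$ there is a quotient $h_iE\notin\Pat(\D(k^i))$ with at most $m_i$ points. Let $h$ map $w$ to $(h_1(w),\dots,h_l(w))$. Pattern $hE$ has at most $m_1\cdots m_l$ points and has every $h_iE$ as a quotient. Therefore, $hE\notin\Pat(\K)$.
\end{proof}

The next proof rests on the following game. Agent $b$ draws up a shortlist that must include at least $q$ regular candidates, and agent $a$ blindly picks a position on it. There is also one outsider. The outsider can win only if there are more than $q$ positions. However, once two regular candidates are treated as the same, a position becomes free and $q$ positions are enough.

\begin{lemma}\label{shortlist lemma}
If some corner of $\K$ has both a limited and an unrestricted agent, then $\Pat(\K)$ is not $m$-local for any $m$.
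\end{lemma}
\begin{proof}
Let $k$ be such a corner, with $k_a=q$, where $2\le q<\infty$, and $k_b=\infty$. Let $M$ exceed all finite values of all corners. Define $v_c=\min(k_c,M)$ and $H=\prod_{c\ne a}[v_c]$.

Let $\F$ be an upward closed family of nonempty subsets of a finite nonempty set $Z$. Say that $r$ {\em fits} $\F$ if each minimal member of $\F$ has at most $r$ elements and each point of $Z$ lies in a member with at most $r$ elements. For such an $r$, define a table onto $H\times Z$ as follows. Each agent $c\ne a$ picks $d_c\in[v_c]$. In addition, agent $b$ picks a tuple $\tau\in Z^r$ whose set of entries belongs to $\F$. Agent $a$ picks $i\in[r]$. The value of the table is $(d,\tau_i)$.

The set of values compatible with a profile of a coalition $C$ has the form $H'\times Y$. Here $H'$ consists of the elements of $H$ that agree with the numbers $d_c$ picked in $C$, and $Y$ is determined independently of these numbers:
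\begin{itemize}
\item if $b\notin C$, then $Y=Z$,
\item if $b\in C$ and $a\notin C$, then $Y$ ranges over the members of $\F$ with at most $r$ elements, which include all minimal members,
\item if $a,b\in C$, then $Y$ ranges over all singletons.
\end{itemize}
Thus, the pattern of this table does not depend on $r$. Denote it by $E(\F)$. Note that $E(\F)\in\Pat(\D(k))$ if $q$ fits $\F$.

Given $m$, take $n>\max(q,m^{|H|})$ and $Z=\{0,1,\dots,n\}$. Let $\F$ consist of the subsets of $Z$ with at least $q$ nonzero elements. Then $q+1$ fits $\F$. Let $E=E(\F)$.

\begin{claim}
$E\notin\Pat(\K)$.
\end{claim}
\begin{proof-of-claim}
Otherwise, by equation~(\ref{corner equation}), a frame in $\D(k')$ realizes $E$ through some $f$, where $k'$ is a corner. For $c\ne a$, family $E_{\{c\}}$ contains $v_c$ pairwise disjoint sets, so $k'_c\ge v_c$. By the choice of $M$, this implies $k'_c\ge k_c$.

Take a profile whose label has second coordinate $0$, and let $s$ be its restriction to $\Ag\setminus\{a\}$. Since $f[s]\in E_{\Ag\setminus\{a\}}$, set $f[s]$ also contains $q$ points with nonzero second coordinates. The frame is deterministic, so $k'_a\ge|f[s]|\ge q+1$. Hence, $k'$ is strictly above $k$, which is impossible for two corners.
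\end{proof-of-claim}

\begin{claim}
Every quotient $hE$ with at most $m$ points belongs to $\Pat(\K)$.
\end{claim}
\begin{proof-of-claim}
Since $n>m^{|H|}$, there are distinct $x,y\in[n]$ such that $h(d,x)=h(d,y)$ for all $d\in H$. Let $e:Z\to Z\setminus\{y\}$ send $y$ to $x$ and fix all other points. Then $h$ factors through the map $(d,z)\mapsto(d,e(z))$. This map sends $H'\times Y$ to $H'\times e(Y)$. Therefore, it turns $E$ into $E(\F')$, where $\F'$ is the upward closure of $\{e(Y)\;|\;Y\in\F\}$ in $Z\setminus\{y\}$.

The minimal members of $\F'$ have at most $q$ elements. Since $q\ge2$, some $q$-element member of $\F$ contains both $x$ and $y$, and its image has $q-1$ elements. Adding any point to this image gives a member of $\F'$ with at most $q$ elements. Hence, $q$ fits $\F'$. Thus, $E(\F')$ and its quotient $hE$ belong to $\Pat(\D(k))\subseteq\Pat(\K)$.
\end{proof-of-claim}

The two claims show that $\Pat(\K)$ is not $m$-local.
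\end{proof}

Lemmas~\ref{locality lemma}, \ref{local corners lemma}, and~\ref{shortlist lemma} give the second dichotomy.

\begin{theorem}\label{deterministic dichotomy}
The logic of a class of deterministic frames is finitely axiomatizable if and only if no corner of the class has both a limited and an unrestricted agent. If some corner has both, then the logic is not axiomatized by any set of formulae with a bounded number of variables.
\end{theorem}

Class $\D(k)$ has the single corner $k$, which gives the last column of the table in the introduction. If all agents share one domain of actions, as in~\cite{nt19}, then a class has a single corner, and this corner is a constant function. We obtain an analog of Scroggs' theorem.

\begin{corollary}
The logics of classes of deterministic frames with a common domain of actions form the chain
$$\Log(\D(1,\dots,1))\supsetneq\Log(\D(2,\dots,2))\supsetneq\dots\supsetneq\Log(\D(\infty,\dots,\infty)),$$
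and all of them are finitely axiomatizable.
\end{corollary}

\section{Nondeterministic Games}

By Theorem~\ref{classification theorem}, deterministic frames have countably many logics, all decidable. A second possible outcome for some profiles is enough to destroy both properties.

\begin{theorem}\label{continuum theorem}
If there are at least two agents, then there are continuum many logics of classes of finite frames in which every profile has one or two outcomes. In particular, some of these logics are undecidable.
\end{theorem}
\begin{proof}
For $n\ge3$, let $F_n$ be the frame in which agents $a$ and $b$ pick residues $i$ and $j$ modulo $n$, and all other agents have one action. The profile $(i,j)$ has two outcomes if $j-i\in\{0,1\}$ modulo $n$, and one outcome otherwise. Call the set of plays with a given profile a {\em cell}. The cells with two plays are the edges of a bipartite graph on the actions of $a$ and $b$. This graph is a cycle of length $2n$. Let $E^n$ be the pattern of the identity labeling of $F_n$.

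Suppose that $F_{n'}$ realizes $E^n$ through $f$. For each $i$, the set of plays of $F_n$ in which $a$ picks $i$ belongs to $E^n_{\{a\}}$. So it contains $f[\alpha(i)]$ for some action $\alpha(i)$ of $a$ in $F_{n'}$. These sets of plays are disjoint and each $f[\alpha(i)]$ is nonempty, so $\alpha$ is injective. Define an injection $\beta$ for agent $b$ in the same way.

The image under $f$ of the cell $(\alpha(i),\beta(j))$ is contained in the cell $(i,j)$. This image belongs to $E^n_\Ag$, so it contains a whole cell. Cells are nonempty and disjoint, and thus the image is equal to the cell $(i,j)$. In particular, if the cell $(i,j)$ has two plays, then so does the cell $(\alpha(i),\beta(j))$. Hence, a cycle of length $2n'$ has a cycle of length $2n$ as a subgraph, which implies $n'=n$.

For a nonempty set $S\subseteq\{3,4,\dots\}$, Lemma~\ref{characteristic lemma} now shows that $\neg\chi_{E^n}\in\Log(\{F_{n'}\;|\;n'\in S\})$ iff $n\notin S$. Different sets $S$ therefore give different logics, and only countably many logics are decidable.
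\end{proof}

\section{Conclusion}

We have axiomatized blameworthiness under arbitrary bounds on the numbers of actions of finitely many agents, and classified the logics of all classes of deterministic frames. The definition of a game in~\cite{nt19} makes two choices: all agents have the same actions, and a profile may have several outcomes. The first does not affect the logic of all games. For smaller classes, both matter. Among deterministic frames, separate domains of actions are what allows logics with no finite axiomatization. For two agents, several outcomes raise the number of logics from countable to continuum, even with a common domain.

Two questions remain open. First, for the deterministic logics that are not finitely axiomatizable, our results yield an axiomatization only through the characteristic formulae $\neg\chi_E$. It would be good to have a scheme as readable as Limited Alternatives. Second, in the epistemic logic of blameworthiness~\cite{nt20}, a coalition is blamable only if it knew how to prevent the outcome. We do not know where the border of finite axiomatizability lies in that setting.

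\begin{thebibliography}{99}

\bibitem{bh04} N. Bezhanishvili and I. Hodkinson. All normal extensions of S5-squared are finitely axiomatizable. {\em Studia Logica}, 78:443--457, 2004.

\bibitem{begm10} E. Boros, K. Elbassioni, V. Gurvich, and K. Makino. On effectivity functions of game forms. {\em Games and Economic Behavior}, 68:512--531, 2010.

\bibitem{clinton} {\em Clinton v. City of New York}, 524 U.S. 417, 1998.

\bibitem{gls13} D. Grossi, E. Lorini, and F. Schwarzentruber. Ceteris paribus structure in logics of game forms. In {\em TARK}, 2013. arXiv:1310.6416.

\bibitem{hs08} A. Herzig and F. Schwarzentruber. Properties of logics of individual and group agency. In {\em Advances in Modal Logic 7}, 2008.

\bibitem{j63} V. A. Jankov. The relationship between deducibility in the intuitionistic propositional calculus and finite implicational structures. {\em Soviet Mathematics Doklady}, 4:1203--1204, 1963.

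\bibitem{lj24} Y. Li and F. Ju. Completeness of coalition logics with seriality, independence of agents, or determinism. arXiv:2409.14635, 2024.

\bibitem{m83} H. Moulin. {\em The Strategy of Social Choice}. North-Holland, 1983.

\bibitem{nt19} P. Naumov and J. Tao. Blameworthiness in strategic games. In {\em AAAI}, 2019. arXiv:1809.05485.

\bibitem{nt20} P. Naumov and J. Tao. An epistemic logic of blameworthiness. {\em Artificial Intelligence}, 283:103269, 2020.

\bibitem{p02} M. Pauly. A modal logic for coalitional power in games. {\em Journal of Logic and Computation}, 12(1):149--166, 2002.

\bibitem{p98} B. Peleg. Effectivity functions, game forms, games, and rights. {\em Social Choice and Welfare}, 15:67--80, 1998.

\bibitem{s51} S. J. Scroggs. Extensions of the Lewis system S5. {\em Journal of Symbolic Logic}, 16(2):112--120, 1951.

\bibitem{wd26} S. Wang and Y. Dou. The lattice of coalition logics between MCL and CL: Coatoms and compact meets. arXiv:2610.24466, 2026.

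\bibitem{x94} M. Xu. Decidability of deliberative stit theories with multiple agents. In {\em Temporal Logic (ICTL)}, LNCS 827, 1994.

\end{thebibliography}

\end{document}
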